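# Stepsizes Cannot Accelerate Gradient Projection in the Worst Case: Overspecified Sparsity and Nonconvex Cones with a Free Variable

Claude

*Autonomous unpublished manuscript*

On a convex set, suitable stepsizes reduce the iteration count of gradient projection from order $\kappa$ to $O(\kappa^{0.787})$, where $\kappa$ is the condition number of a smooth strongly convex objective. We prove that this acceleration is lost when a sparsity constraint allows more nonzero entries than the solution has. Let $n\ge 2s$ and $\kappa>12$, and let $x^*\in R^n_+$ have between $1$ and $s/2$ nonzero entries. We construct a piecewise quadratic objective, minimized at $x^*$, on which gradient projection onto the nonnegative $s$-sparse vectors, started at the origin, has error at least $\frac12(1-10/(\kappa-2))^k\|x^*\|_\infty$ after $k$ steps, for every sequence of nonnegative stepsizes. We also show that on $R\times C$, with $C$ a closed cone and the objective minimized at the origin, stepsizes can improve the worst-case order $\kappa$ if and only if $C$ is convex. A local version holds for closed semialgebraic sets whose tangent cone is invariant along a line.

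## 1. Introduction

Consider the nonnegative sparsity-constrained optimization problem

$$\min f(x)\quad\text{s.t.}\quad x\in S\cap R^n_+,\tag{1}$$

where $S=\{x\in R^n:\|x\|_0\le s\}$ and $s<n$. It models sparse recovery and sparse regression with nonnegative coefficients. The standard method is gradient projection, also called iterative hard thresholding, and its only free parameter is the stepsize.

Many stepsize rules have been proposed. Beck and Eldar [1] and Beck and Hallak [2] studied the fixed points associated with a constant stepsize. Blumensath and Davies [3] normalized the step, Lu [4] used a nonmonotone search, and Pan, Zhou, Xiu, and Qi [5] used an Armijo search. Li, Sun, and Qu [6], whose paper is the starting point of this one, chose the step from the variation of the gradient along the projection arc. Their linear rate statement concerns limits with $\|x^*\|_0=s$. However, global recovery guarantees for large condition numbers, such as that of Jain, Tewari, and Kar [7], take $s$ much larger than $\|x^*\|_0$. Liu and Barber [8] and Axiotis and Sviridenko [9] proved lower bounds on this excess for a fixed stepsize. These results do not say how fast the best stepsize rule can be.

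In convex optimization, stepsizes alone change the order of convergence. Young [10] showed this for quadratics, and Altschuler and Parrilo [11] and Grimmer, Shu, and Wang [12] showed it for general smooth objectives. Bok and Altschuler [13] extended the silver rate $O(\kappa^{0.787}\log(1/\varepsilon))$ to gradient projection on convex sets. Ma and Chen [14], Liu and Ye [15], and Jeong and Hong [16] proved lower bounds for predetermined stepsizes in the unconstrained case. The preprint [17] reports that adaptive stepsizes beat the silver rate.

We show that no such gain is available for (1). Each of our lower bounds fixes one objective and holds for all nonnegative stepsize sequences at once. It therefore covers line searches, randomized rules, and rules that know both $f$ and $x^*$. All our objectives are smooth and strongly convex, with $\nabla f(x^*)=0$.

1. If $1\le\|x^*\|_0\le s/2$ and $n\ge2s$, every rule needs order $\kappa\log(1/\varepsilon)$ iterations for (1) in the worst case. When $\kappa$ and $s/(\kappa^2\|x^*\|_0)$ tend to infinity, no rule is more than $3+o(1)$ times as fast as a constant stepsize. The order $\kappa$ also holds without the sign constraint if $n\ge3s$ (Theorem 1).
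2. On $R\times C$, with $C$ a closed cone and $x^*=0$, acceleration by stepsizes is possible exactly when $C$ is convex (Theorem 2).
3. For runs that stay near $x^*$ in a closed semialgebraic set, the deciding property is convexity of the tangent cone, provided that this cone is invariant along a line (Theorem 3). For nonzero sparse vectors and low-rank matrices, one unused unit of sparsity or rank already destroys local acceleration (Corollary 2).

The upper bounds are known or follow quickly from known results. The lower bounds are the contribution.

Section 2 collects notation and known facts, Section 3 proves the results, and Section 4 discusses their limits.

## 2. Preliminaries

### 2.1. Notations

The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is the closed unit ball, and $v_+$ is the positive part of $v$. For a closed set $\Omega$, $P_\Omega(z)$ is the set of points of $\Omega$ nearest to $z$. A cone is a nonempty set closed under multiplication by nonnegative scalars. It need not be convex. For a closed cone $C$ and for $\kappa>1$, put

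$$\pi_C(v)=\max\{\langle u,v\rangle:u\in C\cap\mathbb B\},\qquad q=\frac{\kappa-1}{\kappa+1}.\tag{2}$$

The function $\pi_C$ is nonnegative, positively homogeneous, and $1$-Lipschitz.

### 2.2. Definitions

*Definition 1.* The class $\mathcal F_\kappa(x^*)$ consists of the functions $f:R^n\to R$ that are $\mu$-strongly convex, have an $L$-Lipschitz gradient with $L/\mu=\kappa$, and satisfy $\nabla f(x^*)=0$.

These functions satisfy restricted strong convexity and smoothness of every order. A feasible $x^*$ is the unique solution, and it is a fixed point of gradient projection for every stepsize. Thus long steps are not excluded in advance.

*Definition 2* (see [18]). A closed set $\Omega$ is *Chernoff regular* at $x^*\in\Omega$, with tangent cone $T$, if $T$ is a closed cone and

$$\operatorname{dist}(x^*+v,\Omega)=o(\|v\|)\quad(v\in T,\ v\to0),$$

$$\operatorname{dist}(x-x^*,T)=o(\|x-x^*\|)\quad(x\in\Omega,\ x\to x^*).$$

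A closed semialgebraic set is Chernoff regular at each of its points [18].

### 2.3. Lemmas

**Lemma 1.** *If $C$ is a closed cone and $w\in P_C(v)$, then $\pi_C(w)=\|w\|=\pi_C(v)\le\|v\|$.*

*Proof.* For a unit vector $u\in C$, the minimum of $\|v-tu\|^2$ over $t\ge0$ is $\|v\|^2-\langle u,v\rangle_+^2$. It is attained only at $t=\langle u,v\rangle_+$. Minimizing over $u$ gives $\|w\|=\pi_C(v)$. Since $w\in C$, we also have $\pi_C(w)=\|w\|$. □

**Lemma 2** (see [1, 5]). *The points of $P_S(z)$ are obtained by keeping $s$ entries of $z$ of largest magnitude and setting the others to zero. Moreover, $P_{S\cap R^n_+}(z)=P_S(z_+)$.*

**Lemma 3** (see [19]). *Let $K$ be a closed convex cone. The function $\frac12\operatorname{dist}(w,K)^2$ is convex, and its gradient $w-P_K(w)$ is $1$-Lipschitz and orthogonal to $P_K(w)$. Also, $P_K(w)=0$ if and only if $\langle u,w\rangle\le0$ for all $u\in K$.*

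**Lemma 4** (see [20] and [13], respectively).

(1) *If $f\in\mathcal F_\kappa(x^*)$ and $\alpha=2/(L+\mu)$, then $\|x-\alpha\nabla f(x)-x^*\|\le q\|x-x^*\|$ for all $x$.*

(2) *There is an absolute constant $c_0$ such that, for each $M=2^j-1$, there are positive numbers $h_0,\dots,h_{M-1}$ with the following property. Let $f$ be convex with an $L$-Lipschitz gradient, and let $\bar x$ minimize $f$ on a closed convex set $K$. Then the iteration $x^{k+1}=P_K(x^k-(h_k/L)\nabla f(x^k))$, with $x^0\in K$, satisfies*

$$f(x^M)-f(\bar x)\le c_0LM^{-\log_2(1+\sqrt2)}\|x^0-\bar x\|^2.$$

## 3. Main Results

We study gradient projection on a closed set $\Omega$ with the stepsizes left free.

*Algorithm 1*

Step 1. Choose $x^0\in\Omega$ and set $k=0$.

Step 2. Choose any $\alpha_k\ge0$.

Step 3. Choose any $x^{k+1}\in P_\Omega(x^k-\alpha_k\nabla f(x^k))$, increase $k$ by one, and return to Step 2.

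A *run* is a sequence produced by any such choices. Theorems 1 and 3 use the following assumptions, respectively.

(H1) $x^*\in\Omega$ has $d$ nonzero entries, with $1\le d<s$. We write $\varrho=d/(s-d)$.

(H2) $\Omega$ is Chernoff regular at $x^*$, with tangent cone $T$.

A small example explains the approach. Let $f(x)=\frac12(\mu x_1^2+Lx_2^2)$, and let $\Omega$ be the union of the two lines spanned by

$$u_\pm=(\sqrt L,\pm\sqrt\mu)/\sqrt{L+\mu}.$$

These are the classical extremal directions for the angle between $x$ and $\nabla f(x)$. They satisfy $\langle u_+,u_-\rangle=q$ and $\langle u_\mp,\nabla f(u_\pm)\rangle=0$. A gradient step from one line therefore leaves the component along the other line unchanged. Hence $\|x^{k+1}\|\ge q\|x^k\|$ for every stepsize.

In this example the set is fitted to the objective. For a prescribed set, we must fit the objective instead. We will use a slow variable $\xi$, further variables $y$, and a potential $\Phi$ that the projection preserves. Short steps change $\Phi$ little. A long step may reduce $\xi$, but it enlarges $y$ by enough to compensate.

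**Lemma 5.** *Let $1\le p<s$ be integers. Put $m=s+p$, $\nu=m/p$, and $\gamma=(\nu+1)(\nu+2)/2$. For $\kappa>\gamma+2$, set*

$$\mu=\frac1{\kappa-1},\qquad a=\sqrt{\frac{\mu}{2p}},\qquad h=\nu+2+\nu\mu,\qquad b=ha.$$

*For $w=(\xi,y)\in R\times R^m$, define*

$$\begin{aligned}K&=\{(\xi,y):a\xi\le y_i\le b\xi\text{ for all }i\},\\ F(w)&=\frac\mu2\|w\|^2+\frac12\operatorname{dist}(w,K)^2,\\ \Phi(w)&=\xi+b\max_{|J|\le p}\sum_{i\in J}y_i.\end{aligned}\tag{3}$$

*Then $F\in\mathcal F_\kappa(0)$ and $\Phi(w)\le2\|w\|$. If $y\ge0$, $\|y\|_0\le s$, and $\Phi(w)>0$, then*

$$\Phi(w-\alpha\nabla F(w))\ge\Big(1-\frac{\gamma}{\kappa-2}\Big)\Phi(w)\qquad\text{for all }\alpha\ge0.\tag{4}$$

*Proof.* Lemma 3 gives $F\in\mathcal F_\kappa(0)$ with $L=1+\mu$. Put $\lambda=(\nu+1)\mu/2$. Then

$$h\lambda\le\gamma\mu(1+\mu)\le\frac\gamma{\kappa-2}<1.\tag{5}$$

Let $u_J=(1,b\mathbf 1_J)$, so that $\Phi(w)=\max_{|J|\le p}\langle u_J,w\rangle$. Since $h\le2(\nu+1)$,

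$$\|u_J\|^2\le1+pb^2=1+\frac h{\nu+1}\,h\lambda\le3.$$

This proves $\Phi(w)\le2\|w\|$.

Now let $w$ satisfy the hypotheses of (4). Write $P_K(w)=(t,\hat y)$ and $v=w-P_K(w)$, so that $\nabla F(w)=\mu w+v$. The vector $(1,b\mathbf 1)\in K$ has inner product at least $\Phi(w)>0$ with $w$. Hence $t>0$ by Lemma 3. Each $\hat y_i$ is the point of $[at,bt]$ nearest to $y_i$. Define

$$A_J=\sum_{i\in J}(at-y_i)_+,\qquad B_J=\sum_{i\in J}(y_i-bt)_+,$$

and write $A$ and $B$ for the sums over all indices. Since $y\ge0$, we have $A_J\le|J|at$. Dividing the identity $\langle v,P_K(w)\rangle=0$ by $t$ gives

$$\xi-t=aA-bB,\qquad\text{and hence}\qquad\langle u_J,v\rangle=aA-bA_J-bB_{J^c}.\tag{6}$$

Put $z(\alpha)=w-\alpha\nabla F(w)$.

*Case 1: $0\le\alpha\le h$.* Let $J$ index $p$ largest entries of $y$, so that $\Phi(w)=\langle u_J,w\rangle$. By (6),

$$\langle u_J,v\rangle\le aA_{J^c}\le(m-p)a^2t.$$

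Also, $\Phi(w)\ge t+\langle u_J,v\rangle$. So either $\langle u_J,v\rangle\le0$ or $t\le\Phi(w)$. In both cases, $\langle u_J,v\rangle\le(m-p)a^2\Phi(w)$. Since $\mu+(m-p)a^2=\lambda$, we obtain

$$\Phi(z(\alpha))\ge\langle u_J,z(\alpha)\rangle\ge(1-\alpha\lambda)\Phi(w)\ge(1-h\lambda)\Phi(w).\tag{7}$$

*Case 2: $\alpha\ge h$.* The vector $y$ has at least $m-s=p$ zero entries. Let $I$ index $p$ of them. Then $\langle u_I,w\rangle=\xi$ and $A_I=pat$. By (6), $\xi\le(1+ma^2)t$, and

$$\langle u_I,\nabla F(w)\rangle\le\big[\mu(1+ma^2)+ma^2-pab\big]t=\frac{\mu t}2\,(2+\nu\mu+\nu-h)=0.\tag{8}$$

Thus $\langle u_I,z(\alpha)\rangle$ is nondecreasing in $\alpha$.

The $i$th $y$-entry of $z(h)$ is at most $y_i-h(y_i-\hat y_i)$. If $y_i\ge at$, this is at most $\hat y_i\le bt$, because $h\ge1$. If $y_i<at$, it equals $bt-(h-1)y_i\le bt$. For $i\in I$, the entry is exactly $bt$. Consequently, with $J$ as in Case 1,

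$$\Phi(z(\alpha))\ge\langle u_I,z(\alpha)\rangle\ge\langle u_I,z(h)\rangle\ge\langle u_J,z(h)\rangle\ge(1-h\lambda)\Phi(w).$$

Together with (5), the two cases prove (4). □

The next construction has larger constants but applies to every nonconvex cone. It uses a point that lies in the convex hull of the cone and outside the cone itself.

**Lemma 6.** *Let $C\subset C'$ be closed cones in a linear subspace $E\subset R^m$. Suppose that $c\in E$ and $\sigma>0$ satisfy*

$$\operatorname{dist}(c,C')\ge1,\qquad c+3(\mathbb B\cap E)\subset\sigma\operatorname{conv}(C\cap\mathbb B).\tag{9}$$

*Put $\Gamma=200\sigma^2$. For $\kappa\ge4\Gamma$, let $\epsilon=\sqrt{3/\kappa}$ and*

$$\Phi(\xi,y)=\xi+\sigma\epsilon\,\pi_C(y).\tag{10}$$

*Then $\Phi$ is $2$-Lipschitz. Moreover, there is $F\in\mathcal F_\kappa(0)$ on $R\times R^m$, with $L=5/2$, such that*

$$\Phi(w-\alpha\nabla F(w))\ge\Phi(w)-\frac\Gamma\kappa\Phi(w)_++\frac\alpha\kappa\|w\|\tag{11}$$

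*for all $w\in R\times C'$ and all $\alpha\ge0$.*

*Proof.* By (9), $c\ne0$ and $\|c\|\le\sigma-3$. Put $\beta=16\sigma\epsilon$. The assumption on $\kappa$ gives $\beta\le1$, so $\Phi$ is $2$-Lipschitz. Let $Q=\{(\xi,r):\|r\|\le\beta\xi\}$, and define

$$F(\xi,y)=\frac{\epsilon^2}2\xi^2+\frac12\|r\|^2+\frac12\operatorname{dist}((\xi,r),Q)^2,\qquad r=y-\epsilon\xi c.\tag{12}$$

In the variables $(\xi,r)$, this function is $\epsilon^2$-strongly convex and has a $2$-Lipschitz gradient. The linear map $(\xi,y)\mapsto(\xi,r)$ differs from the identity by at most $1/16$ in norm. Since $2(17/16)^2\le5/2\le3(15/16)^2$, we may take $L=5/2$ and $\mu=L/\kappa$.

The gradient of the last term of (12) with respect to $(\xi,r)$ is

$$\begin{cases}0,&\|r\|\le\beta\xi,\\[2pt] (\xi,r),&\xi\le-\beta\|r\|,\\[2pt] \dfrac{\|r\|-\beta\xi}{1+\beta^2}\Big(-\beta,\dfrac r{\|r\|}\Big),&\text{otherwise.}\end{cases}$$

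In each case it has the form $(-\zeta,(\omega-1)r)$, with $\zeta\ge0$ and $1\le\omega\le2$. Moreover, $\zeta\ge\beta\|r\|/4$ whenever $\|r\|\ge2\beta\xi$. By the chain rule,

$$\nabla F(\xi,y)=\big(\epsilon^2\xi-\zeta-\epsilon\omega\langle c,r\rangle,\ \omega r\big).$$

Fix $w=(\xi,y)\in R\times C'$, and let $\Delta=\Phi(w-\alpha\nabla F(w))-\Phi(w)$. Then

$$\Delta=\alpha\big(-\epsilon^2\xi+\zeta+\epsilon\omega\langle c,r\rangle\big)+\sigma\epsilon\big(\pi_C(y-\alpha\omega r)-\pi_C(y)\big).\tag{13}$$

The two conditions in (9) give, respectively,

$$\|r\|\ge\epsilon\xi_+,\qquad\langle c,r\rangle+\sigma\pi_C(-r)\ge3\|r\|.\tag{14}$$

For the second inequality, note that $r\in E$ and, if $r\ne0$, take the inner product of $c-3r/\|r\|$ with $-r$.

*Case 1: $\|r\|\ge2\beta\xi$.* Here $\zeta\ge4\sigma\epsilon\|r\|$. Since $\pi_C$ is $1$-Lipschitz, (13) yields

$$\Delta\ge\alpha\big(-\epsilon^2\xi+(4\sigma-2\|c\|-2\sigma)\epsilon\|r\|\big)\ge\alpha\big(3\epsilon\|r\|-\epsilon^2\xi\big).$$

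*Case 2: $\|r\|<2\beta\xi$.* Here $0<\xi\le\Phi(w)$ and $\|y\|\le33\sigma\epsilon\xi$. We use

$$\pi_C(y-\alpha\omega r)\ge\alpha\omega\,\pi_C(-r)-\|y\|,\qquad\pi_C(y)\le\|y\|.$$

Then (13) and (14) yield

$$\Delta\ge\alpha\big(3\epsilon\|r\|-\epsilon^2\xi\big)-66\sigma^2\epsilon^2\xi\ge\alpha\big(3\epsilon\|r\|-\epsilon^2\xi\big)-\frac\Gamma\kappa\Phi(w).$$

In both cases, the first inequality in (14) gives

$$3\epsilon\|r\|-\epsilon^2\xi\ge\epsilon\|r\|+\epsilon^2|\xi|\ge\frac{15}{16}\epsilon^2\|w\|\ge\frac{\|w\|}\kappa.$$

This proves (11). □

**Lemma 7.** *Assume (H2) with $x^*=0$. Let $t_j>0$, $t_j\to0$, $z_j/t_j\to v$, and $w_j\in P_\Omega(z_j)$. Then $w_j/t_j$ is bounded, and its accumulation points lie in $P_T(v)$.*

*Proof.* Since $0\in\Omega$, we have $\|w_j\|\le2\|z_j\|$. By Definition 2, any accumulation point $w$ of $w_j/t_j$ lies in $T$. For each $u\in T$, the same definition gives $\|z_j-w_j\|\le\|z_j-t_ju\|+o(t_j)$. Hence $\|v-w\|\le\|v-u\|$. □

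We can now treat problem (1) and its signed counterpart.

**Theorem 1.** *Assume (H1).*

(1) *Let $\Omega=S\cap R^n_+$ with $n\ge2s$. Put $\gamma=(3+\varrho)(4+\varrho)/2$, and let $\kappa>\gamma+2$. There is a piecewise quadratic $f\in\mathcal F_\kappa(x^*)$ such that every run from a point $x^0=\tau x^*$, $0\le\tau<1$, satisfies*

$$\|x^k-x^*\|\ge\frac12\Big(1-\frac\gamma{\kappa-2}\Big)^k\|x^0-x^*\|_\infty\qquad\text{for all }k\ge0.\tag{15}$$

*In particular, $\gamma\le10$ when $d\le s/2$.*

(2) *Let $\Omega=S$ with $n\ge3s$ and $d\le s/2$. There is an absolute constant $\Gamma$ such that, for every $\kappa\ge4\Gamma$, some $f\in\mathcal F_\kappa(x^*)$ satisfies the same conclusion with $1-\Gamma/\kappa$ in place of $1-\gamma/(\kappa-2)$.*

(3) *Let $\Omega$ be either set, and let $d<s/2$. For every $f\in\mathcal F_\kappa(x^*)$, every run with $\alpha_k=2/(L+\mu)$ satisfies*

$$\|x^{k+1}-x^*\|\le q\,(1-\sqrt\varrho)^{-1/2}\|x^k-x^*\|.\tag{16}$$

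*Proof.* Put $p=s-d$. After permuting coordinates, and changing a sign if $\Omega=S$, we may assume that $x^*$ is supported on $\{1,\dots,d\}$ and that $x_1^*=\|x^*\|_\infty$. For an integer $m$ to be chosen, define

$$w(x)=(x_1^*-x_1;\ x_{d+1},\dots,x_{d+m}).$$

(1) Take $m=s+p$, so that $d+m=2s$ and $m/p=2+\varrho$. Let $F$ and $\Phi$ be given by Lemma 5, and set

$$f(x)=F(w(x))+\frac\mu2\sum_{i=2}^d(x_i-x_i^*)^2+\frac\mu2\sum_{i>d+m}x_i^2.\tag{17}$$

Then $f\in\mathcal F_\kappa(x^*)$, and $f$ is piecewise quadratic because $K$ is polyhedral. The coordinates beyond $d+m$ remain zero throughout the run. For $z=x^k-\alpha_k\nabla f(x^k)$, we have

$$w(z)=w(x^k)-\alpha_k\nabla F(w(x^k)).$$

At most $d$ of the entries kept by the projection belong to the support of $x^*$. By Lemma 2, the projection therefore preserves the sum of the $p$ largest positive parts among coordinates $d+1,\dots,d+m$. It either keeps the first coordinate or sets it to zero. In the former case, $\Phi(w(x^{k+1}))=\Phi(w(z))$. In the latter, $\Phi(w(x^{k+1}))\ge x_1^*$. Thus

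$$\Phi(w(x^{k+1}))\ge\min\{\Phi(w(z)),\,x_1^*\}.\tag{18}$$

Initially, $\Phi(w(x^0))=\|x^0-x^*\|_\infty\in(0,x_1^*]$. Induction using (4) and (18) gives

$$\Phi(w(x^k))\ge\Big(1-\frac\gamma{\kappa-2}\Big)^k\|x^0-x^*\|_\infty.$$

Since $\Phi(w(x))\le2\|x-x^*\|$, inequality (15) follows.

(2) Take $m=2s$ and $E=R^m$. Let $C$ and $C'$ be the sets of $p$-sparse and $s$-sparse vectors, and let $c=\mathbf 1/\sqrt s$. Then $\operatorname{dist}(c,C')=1$ and $\|c\|=\sqrt2$.

Since $m\le4p$, every vector is a sum of four vectors of $C$ with disjoint supports. The Cauchy–Schwarz inequality then gives $\mathbb B\subset2\operatorname{conv}(C\cap\mathbb B)$. Hence (9) holds with $\sigma=9$.

Take $F$ and $\Phi$ from Lemma 6, and define $f$ by (17). Here $\pi_C(y)$ is the norm of the $p$ entries of $y$ of largest magnitude. The projection preserves it, so (18) still holds. The induction is the same, with (11) in place of (4).

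(3) This estimate is of a known type [7, 8], and we include its proof for comparison. Let $z=x^k-\alpha_k\nabla f(x^k)$. Put $v=z$ if $\Omega=S$, and $v=z_+$ otherwise. By Lemma 4, $\|v-x^*\|\le q\|x^k-x^*\|$.

Let $J$ be the set of $s$ indices kept by the projection. Put $t=\min_{i\in J}|v_i|$ and $D=\{1,\dots,d\}\setminus J$. At least $p$ indices of $J$ lie outside the support of $x^*$, so

$$2\langle v-x^{k+1},x^*\rangle\le2t\sqrt d\,\|x_D^*\|\le\sqrt\varrho\,\big(pt^2+\|x_D^*\|^2\big)\le\sqrt\varrho\,\|x^{k+1}-x^*\|^2.$$

Since $v-x^{k+1}$ is orthogonal to $x^{k+1}$, expanding the square gives $\|v-x^*\|^2\ge(1-\sqrt\varrho)\|x^{k+1}-x^*\|^2$. This proves (16). □

Suppose that $\kappa\to\infty$ and $\varrho\kappa^2\to0$. The rate in (15) is then $1-(6+o(1))/\kappa$, and the rate in (16) is $1-(2+o(1))/\kappa$. In this regime, the best stepsize rule improves the worst-case convergence exponent of a constant stepsize by a factor of at most $3+o(1)$.

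The acceleration in Lemma 4(2) for merely convex objectives is lost as well.

**Corollary 1.** *Let $\Omega=S\cap R^n_+$ with $s\ge2$ and $n\ge2s$. For every $N\ge1$, there is a convex $f$, with an $L$-Lipschitz gradient and a minimizer $x^*\in\Omega\setminus\{0\}$, such that every run from the origin satisfies*

$$\min_{k\le N}f(x^k)-f(x^*)\ge\frac{L\|x^*\|^2}{704N}.$$

*Proof.* Apply Theorem 1(1) with $d=1$ and $\kappa=20N+2$. For $k\le N$, inequality (15) gives $\|x^k-x^*\|\ge\|x^*\|/4$. Now use strong convexity with $\mu=L/\kappa\ge L/(22N)$. □

The next theorem shows that the obstruction comes from nonconvexity itself.

**Theorem 2.** *Let $C\subset R^{n-1}$ be a closed cone, and let $\Omega=R\times C$.*

(1) *For every $f\in\mathcal F_\kappa(0)$, every run with $\alpha_k=2/(L+\mu)$ satisfies $\|x^k\|\le q^k\|x^0\|$.*

(2) *If $C$ is convex, there is a periodic stepsize sequence, depending only on $\mu$ and $L$, that reduces the error by a factor of $4$ in each period for every $f\in\mathcal F_\kappa(0)$. Its period is $M=O(\kappa^{0.787})$.*

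(3) *If $C$ is not convex, there is a constant $\Gamma=\Gamma(C)$ with the following property. For every $\kappa\ge4\Gamma$, there is $f\in\mathcal F_\kappa(0)$ such that every run from a point $x^0=(\xi^0,y^0)\in\Omega$ with $\xi^0>0$ satisfies*

$$\|x^k\|\ge\frac12\Big(1-\frac\Gamma\kappa\Big)^k\xi^0\qquad\text{for all }k\ge0.\tag{19}$$

*Consequently, stepsizes can guarantee a tenfold error reduction on $\mathcal F_\kappa(0)$ in $o(\kappa)$ iterations if and only if $C$ is convex.*

*Proof.* (1) Combine Lemma 1 with Lemma 4(1).

(2) Lemma 4(2) and strong convexity give

$$\|x^M\|^2\le2c_0\kappa M^{-\log_2(1+\sqrt2)}\|x^0\|^2.$$

Choose the least admissible $M$ for which the coefficient is at most $1/16$, and repeat the schedule. The bound on $M$ follows from $1/\log_2(1+\sqrt2)<0.787$.

(3) Let $E=\operatorname{span}C$. The convex cone $\operatorname{conv}C$ has nonempty interior in $E$. If this interior were contained in $C$, then closedness of $C$ would give $\operatorname{conv}C\subset C$, a contradiction. So there is an interior point $c$ of $\operatorname{conv}C$ that is not in $C$.

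Multiply $c$ by a large positive number. We may then assume that $\operatorname{dist}(c,C)\ge1$ and that $c+3(\mathbb B\cap E)$ lies in a simplex contained in $\operatorname{conv}C$. For large $\sigma$, all vertices of this simplex lie in $\sigma\operatorname{conv}(C\cap\mathbb B)$. Thus (9) holds with $C'=C$.

Take $f=F$ and $\Phi$ from Lemma 6. Since $P_\Omega(\xi,y)=\{\xi\}\times P_C(y)$, Lemma 1 gives

$$\Phi(w)=\Phi(z)\qquad\text{for all }w\in P_{R\times C}(z).\tag{20}$$

By (11) and induction, $\Phi(x^k)\ge(1-\Gamma/\kappa)^k\xi^0$. Since $\Phi(x^k)\le2\|x^k\|$, we obtain (19). □

*Remark 1.* The free variable cannot be omitted. Let $\Omega=S\cap R^n_+$ with $s=1$, and let $f\in\mathcal F_\kappa(0)$. At $x=te_i$ with $t>0$, the gradient $g$ satisfies $g_it\ge\mu t^2$ and $g_it\ge\|g\|^2/L$. Hence $g_i\ge\|g\|/\sqrt\kappa$. For $\alpha=t/(g_i+\|g\|)$, every entry of $x-\alpha g$ has magnitude at most $\alpha\|g\|\le t/(1+\kappa^{-1/2})$. So order $\sqrt\kappa$ iterations suffice on this nonconvex cone.

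Finally, we pass from cones to general sets. The tangent cone describes $\Omega$ only near $x^*$, so the statement concerns runs that stay there. The stepsizes are still not bounded in advance.

**Theorem 3.** *Assume (H2).*

(1) *Let $f\in\mathcal F_\kappa(x^*)$ and $q<q'<1$. Every run with $\alpha_k=2/(L+\mu)$ that starts close enough to $x^*$ satisfies $\|x^{k+1}-x^*\|\le q'\|x^k-x^*\|$.*

(2) *Let $T$ be convex and $f\in\mathcal F_\kappa(x^*)$. From every start close enough to $x^*$, the stepsizes of Theorem 2(2) halve the error in each period. The whole run stays within $O(\|x^0-x^*\|)$ of $x^*$.*

(3) *Let $T$ be nonconvex, with $T+Re=T$ for some unit vector $e$. There is $\Gamma=\Gamma(T)$ such that, for every $\kappa\ge4\Gamma$, some $f\in\mathcal F_\kappa(x^*)$ has the following property. For every $N\ge1$, there is $\delta>0$ such that every run with*

$$\langle e,x^0-x^*\rangle\ge\tfrac12\|x^0-x^*\|,\qquad\max_{k\le N}\|x^k-x^*\|\le\delta\tag{21}$$

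*satisfies*

$$\|x^k-x^*\|\ge\frac18\Big(1-\frac\Gamma\kappa\Big)^k\|x^0-x^*\|\qquad(0\le k\le N).\tag{22}$$

Since $e\in T$, feasible starting points $x^0\ne x^*$ that satisfy the first condition in (21) exist arbitrarily close to $x^*$.

*Proof.* Translate so that $x^*=0$.

(1) Lemmas 1 and 7 give $\|w\|\le(1+o(1))\|z\|$ as $z\to0$, uniformly over $w\in P_\Omega(z)$. Now apply Lemma 4(1).

(2) Since $P_T$ is single-valued and continuous, Lemma 7 gives $w=P_T(z)+o(\|z\|)$, uniformly over $w\in P_\Omega(z)$. Let $\bar x^k$ be the run on $T$ with the same stepsizes, started at $\bar x^0=P_T(x^0)$. Both $P_T$ and $\nabla f$ are Lipschitz. Induction over one period therefore gives

$$\|x^k\|=O(\|x^0\|),\qquad\|x^k-\bar x^k\|=o(\|x^0\|)\qquad(k\le M).$$

The proof of Theorem 2(2) gives $\|\bar x^M\|\le\|x^0\|/4$. Hence $\|x^M\|\le\|x^0\|/2$ for small $x^0$, and the argument repeats.

(3) Rotate so that $e$ is the first coordinate vector. Then $T=R\times C$ for a nonconvex closed cone $C$. Take $f$, $\Phi$, and $\Gamma$ from the proof of Theorem 2(3), and put $\theta=1-\Gamma/\kappa$.

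We first claim that for every $\varepsilon>0$ there is $\delta>0$ such that

$$\Phi(w)\ge\theta\Phi(x)+\frac\alpha\kappa\|x\|-\varepsilon(1+\alpha)\|x\|\tag{23}$$

whenever $x\in\Omega$, $\Phi(x)\ge0$, $\alpha\ge0$, $w\in P_\Omega(x-\alpha\nabla f(x))$, and $\|x\|,\|w\|\le\delta$.

Suppose that this fails for some $\varepsilon$. Then there are violating triples $(x_j,\alpha_j,w_j)$ with $x_j,w_j\to0$. Necessarily $x_j\ne0$. Put

$$z_j=x_j-\alpha_j\nabla f(x_j),\qquad t_j=(1+\alpha_j)\|x_j\|.$$

Since $\|z_j\|\le3t_j$, we may assume that $z_j/t_j\to v$. Choose $\bar x_j\in T$ with $\|\bar x_j-x_j\|=o(\|x_j\|)$, and apply (11) at $\bar x_j$. As $\Phi$ and $\nabla f$ are Lipschitz,

$$\Phi(z_j)\ge\theta\Phi(x_j)+\frac{\alpha_j}\kappa\|x_j\|-o(t_j).\tag{24}$$

After passing to a subsequence, one of two cases occurs.

*Case 1: $t_j\to0$.* Lemma 7, identity (20), and homogeneity of $\Phi$ give $\Phi(w_j)=\Phi(z_j)+o(t_j)$. Then (24) implies (23) for large $j$, a contradiction.

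*Case 2: $t_j\ge\bar t>0$.* Now $\alpha_j\|x_j\|/t_j\to1$, so (24) gives $\Phi(v)\ge1/\kappa$. For any $u\in\Omega$, the inequality $\|z_j-w_j\|\le\|z_j-u\|$ yields $2\langle z_j,u-w_j\rangle\le\|u\|^2$. Dividing by $t_j$ and taking limits gives

$$2\langle v,u\rangle\le\|u\|^2/\bar t.$$

By Definition 2, $v$ has nonpositive inner product with every vector of $T$. Hence $0\in P_T(v)$, and (20) gives $\Phi(v)=0$. This contradiction proves the claim.

Apply the claim with $\varepsilon=\theta^N/(7N\kappa)$, and consider a run satisfying (21). Put

$$\Sigma_k=\|x^0\|+\sum_{j<k}\alpha_j\|x^j\|.$$

Since $x^j\in\Omega$, we have $\|x^{j+1}-x^j\|\le2\alpha_j\|\nabla f(x^j)\|\le6\alpha_j\|x^j\|$. Thus $\|x^j\|\le6\Sigma_k$ for $j\le k$, and

$$\sum_{j<k}(1+\alpha_j)\|x^j\|\le7N\Sigma_k\qquad(k\le N).$$

By (21), $\Phi(x^0)\ge\|x^0\|/2$. If $\Phi(x^j)\ge0$ for all $j<k\le N$, then iterating (23) gives

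$$\begin{aligned}\Phi(x^k)&\ge\theta^k\Phi(x^0)+\frac{\theta^N}\kappa\big(\Sigma_k-\|x^0\|\big)-7N\varepsilon\Sigma_k\\ &\ge\Big(\frac12-\frac1\kappa\Big)\theta^k\|x^0\|\ge\frac14\theta^k\|x^0\|.\end{aligned}$$

By induction, this holds for every $k\le N$. Since $\Phi(x^k)\le2\|x^k\|$, inequality (22) follows. □

**Corollary 2.** *Let $\Omega$ be $S\cap R^n_+$, $S$, or the set of $n_1\times n_2$ matrices of rank at most $s<\min\{n_1,n_2\}$. Let $x^*\in\Omega$ be nonzero, with sparsity or rank $d$. If $d=s$, the local acceleration of Theorem 3(2) holds. If $d<s$, the local lower bound of Theorem 3(3) holds.*

*Proof.* These sets are closed and semialgebraic. In the vector cases, $T$ is the product of $R^d$ with the set of $(s-d)$-sparse vectors in $R^{n-d}_+$ or $R^{n-d}$. In the matrix case, $T$ is the orthogonal product of a nonzero subspace with the set of $(n_1-d)\times(n_2-d)$ matrices of rank at most $s-d$ [21]. In each case, $T$ is invariant along a line, and it is convex exactly when $d=s$. □

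## 4. Conclusions

When the sparsity level exceeds the sparsity of a nonzero solution, no choice of nonnegative stepsizes improves the worst-case order $\kappa$ of gradient projection, under the dimension conditions of Theorem 1. The same is true on every nonconvex closed cone with one free variable added. On these sets, a method with a better worst-case order must change more than the stepsize.

The results have three limits. First, the hard objectives for the sparse sets are not quadratic, so we make no claim about least squares. Second, the bounds do not cover methods that add momentum, negative steps, or exact minimization on a support. Third, in the regime discussed after Theorem 1, the best constant $c$ in the rate $1-c/\kappa$ for (1) lies between $2$ and $6$, and we have not determined it.
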